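# Strong-Weak Nonlinear Bilevel Problems: Almost Sure Existence of Solutions under Convexity of the Lower Level Value

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider strong-weak bilevel problems with $n$ leader variables and compact strategy sets. Such a problem may have no solution even when its lower level is jointly convex. We embed it in a family with $n+1$ real parameters: the leader's cost is tilted linearly, and the follower gives a weight $t$ to a criterion on which the leader's cost depends monotonically. Suppose that the follower's optimal value is convex in the leader's variable. Under semicontinuity and interiority assumptions, and a minimax inequality which is automatic in the weak and partial cooperation models, we prove that almost every problem of the family has a unique solution. The follower may be nonsmooth and infinite dimensional, and its solution multifunction may fail to be lower semicontinuous for every $t$. For partial cooperation problems with a nonconvex finite dimensional follower and data of class $C^{1,1}$ in the leader's variable, we obtain a condition which is necessary and sufficient for existence after almost every perturbation. Finally, in the convex case the leader's tilt can be omitted if $n\le2$, and also for finite dimensional programs with $C^n$ data and a Slater point. It cannot be omitted for $C^{n-1}$ data when $n\ge3$.

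**Keywords** Bilevel optimization · Existence of solutions · Marginal functions · Convex analysis · Critical values

**Mathematics Subject Classification (2020)** Primary: 91A65 · 90C31; Secondary: 90C25 · 49J53

## 1 Introduction

Let $A\subset\mathbb R^n$ be nonempty and compact, and let $B$ be a nonempty sequentially compact subset of a Hausdorff topological space $Y$. The subject of this paper is the strong-weak Stackelberg problem

$$(S):\qquad \min_{x\in A}\ \inf_{y\in\mathcal M(x)}\ \sup_{z\in\mathcal M(x)}F(x,y,z),$$

in which $\mathcal M(x)$ is the set of minimizers of the follower's problem

$$\mathcal P(x):\qquad \min_{z\in B}f(x,z).$$

The function $F$ is real valued. We allow $f$ to take the value $+\infty$, so the follower's constraints may depend on $x$. Problem $(S)$ goes back to Aboussoror and Loridan [3]. Two examples indicate its scope.

*Example 1* (Partial cooperation) Given a cost $\hat F$ and an index $\alpha\in[0,1]$, put $F(x,y,z)=\alpha\hat F(x,y)+(1-\alpha)\hat F(x,z)$. The choice $\alpha=1$ gives the strong (optimistic) problem, and $\alpha=0$ gives the weak (pessimistic) one.

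*Example 2* (A transport follower) The leader selects a mixture $\sum_i x_i\mu_i$ of probability measures on a compact metric space. The follower transports it to a fixed measure, at least cost for a continuous cost function $c$. The leader pays $F_0(x)+\int k\,d\pi$ for the chosen plan $\pi$, with $F_0$ and $k$ continuous. This lower level is jointly convex and infinite dimensional, and optimal plans need not be unique.

Existence of solutions is known for linear finite dimensional problems [4, 23]. For nonlinear problems, the available theorems assume that $\mathcal M(\cdot)$ is lower semicontinuous [16], or impose conditions which tie the two levels together [1, 2, 5]. In particular, Aboussoror, Adly and Saissi [2] require that $\max_B F(x,y,\cdot)$ and $\min_B f(x,\cdot)$ have a common solution for every $(x,y)$. In the absence of such conditions, one usually turns to regularized problems and surrogate solutions [9]. It is natural to ask how much of the linear theorem survives when linearity is replaced by convexity. Some data must certainly be excluded.

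*Example 3* Take $A=[-1,1]$, $B=[0,1]$ and the jointly convex function

$$f(x,z)=\frac{\max(x,0)^2}{1+z}+\frac{\max(-x,0)^2}{2-z}.$$

The set $\mathcal M(x)$ equals $\{0\}$, $[0,1]$ or $\{1\}$ according as $x<0$, $x=0$ or $x>0$. In Example 1, let $\hat F(x,z)=z-(\frac12+a)x$ with $|a|<\frac12$, and let $\alpha<1$. The leader's marginal function is positive on $A$ and tends to $0$ as $x\uparrow0$. Hence $(S)$ has no solution.

We show that it is enough to exclude a Lebesgue null set of parameters. Write the diagonal cost as $F(x,z,z)=\Phi(x,\mathcal K(x,z))$, with $\Phi$ continuous and nondecreasing in its second variable. One can always take $\mathcal K(x,z)=F(x,z,z)$. In Example 2, one can take $\mathcal K=\int k\,d\pi$. For $t$ in an open interval $I$, set

$$f_t=f+t\mathcal K,\qquad v(x,t)=\inf_{z\in B}f_t(x,z),\qquad \mathcal M_t(x)=\operatorname*{Argmin}_{z\in B}f_t(x,z).$$

For $a\in\mathbb R^n$, consider

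$$(S_{a,t}):\qquad \min_{x\in A}\ \{u_t(x)-\langle a,x\rangle\},\qquad\text{where}\quad u_t(x)=\inf_{y\in\mathcal M_t(x)}\sup_{z\in\mathcal M_t(x)}F(x,y,z).$$

Our main result, Theorem 1, assumes semicontinuity of the lower level and a minimax inequality which is automatic in Example 1. It states that *if $v(\cdot,t)$ is convex and finite around $A$ for every $t$, then $(S_{a,t})$ has a unique solution for almost every $(a,t)$.* The convexity hypothesis concerns a one-level problem only. The theorem applies to Example 2, and to Example 1 whenever $f$ and $\hat F$ are lower semicontinuous and jointly convex, provided $A$ lies in the relative interior of the set of decisions for which the follower is feasible. Under the same proviso, it extends the linear existence theorem from polytopes to arbitrary compact convex sets, for almost all cost vectors (Corollary 1).

Two further results complete the picture.

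- For partial cooperation with $\alpha<1$, a nonconvex finite dimensional follower and $C^{1,1}$ dependence on $x$, almost every perturbed problem is solvable if and only if the follower's value function is differentiable at the optimistic solution (Theorem 2).
- In the convex case, the parameter $a$ is unnecessary if $n\le2$, and also for finite dimensional $C^n$ programs with a Slater point (Theorem 3). For every $n\ge3$, it is necessary for some convex $C^{n-1}$ data, and then $\mathcal M_t(\cdot)$ is lower semicontinuous for no $t$ (Proposition 6).

The last statement shows that Theorem 1 cannot be proved by making the follower's reaction generically unique. The ties persist, and what we prove is that the leader's optimum avoids them. To each $t$ for which it often fails to do so, we attach a subset of $\mathbb R^n$ of positive volume. These sets turn out to be pairwise disjoint.

Earlier generic results are of a different kind. Kenderov and Lucchetti [13] treat sup-inf problems in the sense of Baire category in function spaces. Bressan and Jiang [8] prove generic uniqueness and stability for smooth Stackelberg games with a scalar leader variable. Jiang, He, Hong and Zhang [12] obtain regularity of a perturbed smooth lower level at almost every $x$, which gives no information at the leader's optimum.

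Several ingredients are classical. The perturbation of $f$ by the leader's cost is Molodtsov's; see [15]. Calmness almost everywhere is deduced from monotonicity as in Clarke [10]. Inequality (2) below comes from the monotonicity of saddle functions [20]. The case $n\le2$ is essentially the Morse–Sard theorem for differences of convex functions of Pavlica and Zajíček [17], and is related to results on segments in convex surfaces [14, 18]. The counterexample starts from a function of Whitney's type [21].

Section 2 describes the ties of the follower. Section 3 contains the existence theorems and the counterexamples. Subsection 2.2 is needed only for Theorem 3.

## 2 The Lower Level Problem: Basic Results

The symbol $|\cdot|$ stands for both the Euclidean norm and Lebesgue measure. The function $\mathcal K$ is real valued. The following assumptions will appear.

- **(2.1)** For every $t\in I$, $f_t$ is sequentially lower semicontinuous on $A\times B$.
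- **(2.2)** For every $t\in I$, $v(\cdot,t)$ is finite and upper semicontinuous on $A$.
- **(2.3)** For every $t\in I$, $v(\cdot,t)$ is the restriction of a finite convex function on a convex set whose relative interior contains $A$.
- **(2.4)** The functions $f$ and $\mathcal K$ are real valued and sequentially continuous on $\mathbb R^n\times B$. Their gradients in $x$ exist and are Lipschitz in $x$, uniformly in $z\in B$.

*Remark 1*

1) Assumption (2.3) implies (2.2), and (2.4) implies (2.1) and (2.2).

2) Suppose that $B$ is convex in a topological vector space, and that each $f_t$ is convex and sequentially lower semicontinuous on $\mathbb R^n\times B$. Then (2.3) holds as soon as $A$ lies in the relative interior of $\{x: f(x,\cdot)\not\equiv+\infty\}$.

3) We often use the following fact. Let $h(a,\pi)$ be a real Borel function of finitely many real variables which is convex in $a$. Then $\nabla_ah$ exists on a Borel set of full measure, and is Borel on this set. Indeed, it exists exactly where the one-sided partial derivatives agree, and these are limits of difference quotients.

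### 2.1 Ambiguous Reactions

**Proposition 1** *Assume (2.1) and (2.2). Then $v$ is continuous on $A\times I$, the sets $\mathcal M_t(x)$ are nonempty, and the numbers*

$$k_-(x,t)=\min_{z\in\mathcal M_t(x)}\mathcal K(x,z),\qquad k_+(x,t)=\max_{z\in\mathcal M_t(x)}\mathcal K(x,z)$$

*exist and are locally bounded. The function $k_-$ is lower semicontinuous, $k_+$ is upper semicontinuous, and $k_+(x,t')\le k_-(x,t)$ whenever $t<t'$.*

*Proof* By (2.1) and the sequential compactness of $B$, minimizers exist and $v(\cdot,t)$ is lower semicontinuous. Thus $v$ is continuous in $x$ and concave in $t$, hence jointly continuous [19, Theorem 10.7]. For $z\in\mathcal M_t(x)$, we have

$$v(x,s)\le v(x,t)+(s-t)\mathcal K(x,z)\qquad\forall s\in I.\tag{1}$$

This gives the local boundedness and the monotonicity.

Let $(x_j,t_j)\to(x,t)$ in $A\times I$, and let $z_j\in\mathcal M_{t_j}(x_j)$ satisfy $\mathcal K(x_j,z_j)\to k$. Along a subsequence, $z_j\to z\in B$. By (2.1),

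$$f_s(x,z)\le v(x,t)+(s-t)k\qquad\forall s\in I.$$

Taking $s=t$ gives $z\in\mathcal M_t(x)$. Taking $s$ on either side of $t$ then gives $\mathcal K(x,z)=k$. So the multifunction $(x,t)\mapsto\mathcal K(x,\mathcal M_t(x))$ has a closed graph, and the remaining assertions follow. □

**Definition 1** A point $(x,t)\in A\times I$ is *ambiguous* if $k_-(x,t)<k_+(x,t)$. It is *regular* if one of the following conditions holds.

- (R1) There are $\lambda\in\mathbb R^n$ and $\rho\ge0$ such that $v(\xi,t)\ge v(x,t)+\langle\lambda,\xi-x\rangle-\rho|\xi-x|^2$ for all $\xi\in A$.
- (R2) Assumption (2.4) holds and $v(\cdot,t)$ is differentiable at $x$.

Under (2.3), every point is regular.

**Definition 2** A Borel set $T\subset A\times I$ is *thin* if there are $\delta>0$ and convex functions $g_t:\mathbb R^n\to\mathbb R$ such that

$$\langle\lambda'-\lambda,x'-x\rangle\ge\delta|t'-t|\tag{2}$$

for all $(x,t),(x',t')\in T$, $\lambda\in\partial g_t(x)$ and $\lambda'\in\partial g_{t'}(x')$.

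For $t=t'$, inequality (2) holds by convexity.

**Proposition 2** *Assume (2.1) and (2.2). The points which are both regular and ambiguous can be covered by countably many thin sets.*

*Proof* It suffices to fix rationals $p<q$ and to cover the regular points of the closed set $Z=\{k_-\le p,\ k_+\ge q\}$.

1) *Points satisfying (R1).* Fix a positive integer $N$ and put $\tilde v(x,t)=v(x,t)+N|x|^2$. Let $T$ consist of the points $(x,t)\in Z$ for which some affine function, with slope of norm at most $N^2$, minorizes $\tilde v(\cdot,t)$ on $A$ and equals it at $x$. The set $T$ is closed in $A\times I$. Each point of $Z$ satisfying (R1) belongs to it when $N$ is large.

Let $g_t$ be the supremum of all affine minorants of $\tilde v(\cdot,t)$ on $A$ with slope of norm at most $N^2$. This function is finite and convex on $\mathbb R^n$, and $g_t(x)=\tilde v(x,t)$ on $T$. For points and subgradients as in Definition 2, we get

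$$\tilde v(x',t)\ge\tilde v(x,t)+\langle\lambda,x'-x\rangle,\qquad \tilde v(x,t')\ge\tilde v(x',t')+\langle\lambda',x-x'\rangle.$$

Suppose that $t<t'$. Adding these inequalities and using (1) twice gives

$$\langle\lambda'-\lambda,x'-x\rangle\ge[v(x,t)-v(x,t')]+[v(x',t')-v(x',t)]\ge(q-p)(t'-t).$$

Hence $T$ is thin.

2) *Points satisfying (R2).* Fix a compact interval $J\subset I$. Choose $\rho$ so that $\rho|\cdot|^2-f_t(\cdot,z)$ is convex for all $z\in B$ and $t\in J$. The maximum of these functions over $z$ is $g_t=\rho|\cdot|^2-v(\cdot,t)$.

By sequential continuity and compactness, $A$ is a finite union of closed sets $A'$ such that $|\mathcal K(x,z)-\mathcal K(x',z)|\le(q-p)/4$ for $x,x'\in A'$ and $z\in B$. Let $T$ be the Borel set of points $(x,t)\in Z\cap(A'\times J)$ at which $g_t$ is differentiable.

Take $(x,t),(x',t')\in T$ with $t<t'$. Choose $z\in\mathcal M_t(x)$ with $\mathcal K(x,z)\le p$, and $z'\in\mathcal M_{t'}(x')$ with $\mathcal K(x',z')\ge q$. The convex function $\rho|\cdot|^2-f_t(\cdot,z)$ touches $g_t$ from below at $x$, so its gradient there is $\lambda=\nabla g_t(x)$. The same holds for the primed data. Therefore

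$$\begin{aligned}g_{t'}(x')&\ge g_t(x)+\langle\lambda,x'-x\rangle-(t'-t)\mathcal K(x',z),\\ g_t(x)&\ge g_{t'}(x')+\langle\lambda',x-x'\rangle+(t'-t)\mathcal K(x,z').\end{aligned}$$

Their sum gives (2) with $\delta=(q-p)/2$. Countably many choices of $J$ and $A'$ suffice. □

### 2.2 Two Cases in Which Ties Disappear

The argument for the next proposition is known; compare [7, 17].

**Proposition 3** *If $n\le2$, the projection of a thin set on $I$ is null.*

*Proof* Let $P$ be the set of points $y=x+\lambda$ with $(x,t)\in T$ and $\lambda\in\partial g_t(x)$, regarded as a subset of $\mathbb R^2$. By (2), $|y'-y|^2\ge4\delta|t'-t|$. So $t=\tau(y)$ for a function $\tau$ with $|\tau(y')-\tau(y)|\le C|y'-y|^2$. Extending $\tau$ by continuity and localizing, we may assume that $P$ is compact.

A covering by small squares shows that $\tau$ maps null sets to null sets. Let $y$ be a density point of $P$ and $N\ge1$. Every $y'\in P$ close enough to $y$ is joined to $y$ by a chain in $P$ with $N$ steps, each of length at most $3|y'-y|/N$. Hence $|\tau(y')-\tau(y)|\le9C|y'-y|^2/N$. Thus $\tau(y')-\tau(y)=o(|y'-y|^2)$. By Vitali's covering lemma, the image of the set of density points is null as well. □

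The second case rests on a mean square bound for the size of sets of approximate solutions. Its proof pairs a convex body with its polar, an idea also used in polytope approximation [6].

**Lemma 1** *Let $H$ be a proper lower semicontinuous convex function on $\mathbb R^d$, with domain in the ball $\{|\zeta|\le R\}$. Let $\kappa>0$ and $0<r\le1$. Let $N(c)$ be the number of closed cubes of the grid of side $r$ which contain a $\kappa r^2$-approximate minimizer of $H-\langle c,\cdot\rangle$. Then*

$$\int_{|c|\le R}N(c)^2\,dc\le C(d,\kappa,R).$$

*Proof* Let $e(w)=\min_\zeta\{H(\zeta)+\frac12|w-\zeta|^2\}$, so that $e^*=H^*+\frac12|\cdot|^2$. Then

$$\Delta(w,c):=e(w)+e^*(c)-\langle c,w\rangle=\min_\zeta\Big\{H(\zeta)+H^*(c)-\langle c,\zeta\rangle+\tfrac12|w-\zeta-c|^2\Big\}\ge0.$$

Put $\epsilon=(\kappa+d)r^2$, $\Sigma(c)=\{w:\Delta(w,c)\le\epsilon\}$ and $D(w)=\{c:\Delta(w,c)\le\epsilon\}$. The convex body $\Sigma(c)$ contains the translates by $c$ of the cubes counted by $N(c)$. Hence $r^dN(c)\le|\Sigma(c)|$. For $|c|\le R$, the bodies $\Sigma(c)$ lie in one ball, whose radius depends only on $d,\kappa,R$.

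By John's theorem, $w_c+\mathcal E\subset\Sigma(c)\subset w_c+d\,\mathcal E$ for an ellipsoid $\mathcal E$ centered at $0$. Let $w\in w_c+\frac12\mathcal E$, $\xi\in\frac12\mathcal E$ and $\tilde c\in D(w)$. Then

$$\langle\tilde c,\xi\rangle-\epsilon\le e(w+\xi)-e(w)\le\langle c,\xi\rangle+\epsilon.$$

So $D(w)\subset c+4\epsilon\,\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. It follows that $|D(w)|\,|\Sigma(c)|\le C_1\epsilon^d$, with $C_1$ depending only on $d$.

Let $W$ be the Borel set of pairs $(c,w)$ with $|c|\le R$, $w\in\Sigma(c)$ and $|D(w)|\,|\Sigma(c)|\le C_1\epsilon^d$. Its section at $c$ has measure at least $(2d)^{-d}|\Sigma(c)|$. Its section at $w$ lies in $D(w)$. Integrating first in $c$, we obtain

$$\int_{|c|\le R}|\Sigma(c)|^2dc\le(2d)^d\iint_W|\Sigma(c)|\,dc\,dw\le C\epsilon^d.$$

Division by $r^{2d}$ completes the proof. □

We also need a theorem of Yomdin [22]. Given a polynomial of degree at most $\nu$, a box $Q\subset\mathbb R^D$ and $\gamma>0$, the values of the polynomial at the points of $Q$ where its gradient has norm at most $\gamma$ can be covered by $C(D,\nu,Q)$ intervals of length $\gamma$.

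**Proposition 4** *Let $B\subset\mathbb R^m$ be a box. Let $G_0,\dots,G_l$ be convex functions of class $C^n$ on an open convex set containing $A\times B$. Suppose that for each $x\in A$, some $z\in\operatorname{int}B$ satisfies $G_i(x,z)<0$ for $1\le i\le l$. Then for almost every $c\in\mathbb R^m$, the problem*

$$\min\{G_0(x,z)+\langle c,z\rangle:\ z\in B,\ G_i(x,z)\le0,\ 1\le i\le l\}\tag{3}$$

*has a unique solution for all $x\in A$, and this solution is continuous in $x$.*

*Proof* Slater's condition implies that the solution multifunction has a closed graph. So only uniqueness needs proof. We count the inequalities defining $B$ among the constraints $G_i\le0$.

*Step 1: ties give critical values.* Suppose that (3) has several solutions. Their set is convex, so after permuting coordinates, it contains $z=(p,z')$ and $w=(q,w')$ with rational $p<q$. These points have a common Lagrange multiplier $\mu$.

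Fix $p,q$, a set $\mathcal J$ of constraint indices and a large integer $R$. Put $L=G_0+\sum_{i\in\mathcal J}\mu_iG_i$. Call $(x,z',w',\mu,c)$ a *configuration* if:

- $x\in A$, $|c|\le R$ and $\mu\in[0,R]^{\mathcal J}$;
- $z$ and $w$ are feasible, and the constraints in $\mathcal J$ are active at both;
- $\nabla_zL(x,z,\mu)=\nabla_zL(x,w,\mu)=-c$.

The vectors $c$ which occur in configurations form a compact set $E$. It suffices to show that $|E|=0$.

In a configuration, the tangent plane of the convex function $L(\cdot,\cdot,\mu)$ at $(x,z)$ also touches it at $(x,w)$. Hence $\nabla_xL$ has the same value $\lambda$ at both points. Writing $c=(c_1,c')$, we see that $(q-p)c_1$ is a critical value of

$$\Psi_{c'}(x,z',w',\mu)=L(x,p,z',\mu)-L(x,q,w',\mu)+\langle c',z'-w'\rangle.$$

*Step 2: counting cubes.* The points $y=x+\lambda$ lie in $O(r^{-n})$ cubes $Q$ of the grid of side $r$. Let $y_Q$ be the center of $Q$, and define

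$$H_{Q,p}(\zeta)=\min\{G_0(\xi,p,\zeta)+\tfrac12|\xi-y_Q|^2:\ \xi\in\operatorname{conv}A,\ (p,\zeta)\text{ feasible for }\xi\}.$$

For a configuration and any such $(\xi,\zeta)$, convexity of $L$ gives

$$G_0(\xi,p,\zeta)+\langle c',\zeta\rangle\ge G_0(x,z)+\langle c',z'\rangle+\langle\lambda,\xi-x\rangle.\tag{4}$$

Adding $\frac12|\xi-y_Q|^2$ and completing the square, we find that $z'$ minimizes $H_{Q,p}+\langle c',\cdot\rangle$ up to $\frac12|y-y_Q|^2$. This error is at most $nr^2$ when $y\in Q$. The same holds for $w'$ and $H_{Q,q}$.

By (4), two configurations with the same $c'$ satisfy $\langle\tilde\lambda-\lambda,\tilde x-x\rangle\ge0$, and hence $|\tilde x-x|\le|\tilde y-y|$. So for fixed $c'$, the triples $(x,z',w')$ lie in at most

$$\nu(c')=C\sum_Q N_{Q,p}(-c')\,N_{Q,q}(-c')$$

cubes of side $r$, where $N_{Q,p}$ and $N_{Q,q}$ are the counting functions of Lemma 1. That lemma and the Cauchy–Schwarz inequality give $\int_{|c'|\le R}\nu(c')\,dc'\le Cr^{-n}$. When $m=1$, the variables $c',z',w'$ are absent and simply $\nu\le Cr^{-n}$.

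*Step 3: measuring critical values.* On each of these cubes, replace the $G_i$ by their Taylor polynomials of degree $n$. Rescale the cube to unit size, leaving $\mu$ unchanged. Then $\Psi_{c'}$ is within $\eta(r)r^n$, in the $C^1$ norm, of a polynomial of degree at most $n+1$. Here $\eta(r)\to0$ as $r\to0$, uniformly in the cube and in $c'$. By Yomdin's theorem, the critical values of $\Psi_{c'}$ arising from one cube have measure at most $C\eta(r)r^n$. Fubini's theorem now yields $|E|\le C\eta(r)$. Let $r\to0$. □

## 3 The First Level Problem: Existence of Solutions

Our assumptions on the leader are the following.

- **(3.1)** $F(x,z,z)=\Phi(x,\mathcal K(x,z))$ on $A\times B$, where $\Phi:A\times\mathbb R\to\mathbb R$ is continuous and nondecreasing in its second variable.
- **(3.2)** $u_t(x)\le\sup_{z\in\mathcal M_t(x)}F(x,z,z)$ for all $(x,t)\in A\times I$.

*Remark 2* Assumption (3.2) holds if $F(x,y,z)=F_1(x,y)+F_2(x,z)$ with $F_1(x,\cdot)$ bounded below on $\mathcal M_t(x)$. Under (2.1), (2.2) and (3.1), this covers Example 1 for every $\alpha$. By Ky Fan's minimax inequality [11], (3.2) also holds if $\mathcal M_t(x)$ is compact and convex in a topological vector space, and $F$ is lower semicontinuous in $y$ and quasiconcave in $z$.

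Taking $z=y$ in the supremum defining $u_t$, and using (3.1) and (3.2), we obtain

$$\Phi(x,k_-(x,t))\le u_t(x)\le\Phi(x,k_+(x,t)).\tag{5}$$

### 3.1 The Associated Strong Problem

Under (2.1), (2.2) and (3.1), the left side of (5) is lower semicontinuous. So the strong problem

$$(O_{a,t}):\qquad\min_{x\in A}\ \{\Phi(x,k_-(x,t))-\langle a,x\rangle\}$$

has solutions. Denote its value by $-h(a,t)$. The function $h$ is finite, convex in $a$ and nondecreasing in $t$, hence Borel. Every solution of $(O_{a,t})$ is a subgradient of $h(\cdot,t)$ at $a$. Therefore, on a Borel set of full measure, $(O_{a,t})$ has the unique solution

$$\bar x(a,t)=\nabla_ah(a,t).$$

We are going to show that $(\bar x(a,t),t)$ avoids thin sets. The tool is a volume inequality.

**Lemma 2** *Let $g,h:\mathbb R^n\to\mathbb R$ be convex, and let $D$ be a compact set at each point of which $h$ is differentiable. Then*

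$$\Xi=\{a+\lambda:\ a\in D,\ \lambda\in\partial g(\nabla h(a))\}$$

*is compact, and $|\Xi|\ge|D|$.*

*Proof* The set $\Xi$ is compact because $\nabla h$ is continuous on $D$, while $\partial g$ is locally bounded and has a closed graph.

Choose smooth convex functions $g_j\to g$ and $h_j\to h$, converging locally uniformly, with $\nabla^2h_j$ positive definite. Put $\Theta_j(a)=a+\nabla g_j(\nabla h_j(a))$. For $a\ne a'$,

$$\langle\Theta_j(a')-\Theta_j(a),\nabla h_j(a')-\nabla h_j(a)\rangle>0,$$

so $\Theta_j$ is injective. With $G=\nabla^2g_j(\nabla h_j(a))$ and $H=\nabla^2h_j(a)$, its Jacobian is

$$\det(\mathrm{Id}+GH)=\det(\mathrm{Id}+H^{1/2}GH^{1/2})\ge1.$$

Hence $|\Theta_j(D)|\ge|D|$.

If $a_j\to a$ in $D$, then $\nabla h_j(a_j)\to\nabla h(a)$, and the distance from $\nabla g_j(\nabla h_j(a_j))$ to $\partial g(\nabla h(a))$ tends to zero [19, Theorem 24.5]. So each open set containing $\Xi$ contains $\Theta_j(D)$ for large $j$. The inequality follows. □

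**Proposition 5** *Assume (2.1), (2.2) and (3.1), and let $T$ be thin. Then $(\bar x(a,t),t)\notin T$ for almost every $(a,t)$.*

*Proof* For a positive integer $N$ and a compact interval $J\subset I$ with rational endpoints, set

$$C_{J,N}=\{(a,t)\in\mathbb R^n\times J:\ |h(a,s)-h(a,t)|\le N|s-t|\ \ \forall s\in J\}.$$

By monotonicity it is enough to test rational $s$, so this set is Borel. For each $a$, the monotone function $h(a,\cdot)$ is differentiable almost everywhere. Hence the sets $C_{J,N}$ cover $\mathbb R^n\times I$ up to a null set.

Fix $J$ and $N$. Let $E$ be the Borel set of points $(a,t)\in C_{J,N}$ at which $\nabla_ah$ exists and $(\bar x(a,t),t)\in T$. Suppose that $|E|>0$. For uncountably many $t$, the section of $E$ at $t$ then contains a compact set $D_t$ of positive measure. Take $\delta$ and $g_t$ from Definition 2, put $\theta=3N/\delta$, and define

$$\Xi_t=\{a+\theta\lambda:\ a\in D_t,\ \lambda\in\partial g_t(\bar x(a,t))\}.$$

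By Lemma 2, each $\Xi_t$ is a compact set of positive measure.

We claim that these sets are pairwise disjoint. Suppose that $a+\theta\lambda=a'+\theta\lambda'$ belongs to $\Xi_t\cap\Xi_{t'}$, with $t\ne t'$. Write $x=\bar x(a,t)$ and $x'=\bar x(a',t')$. By convexity,

$$h(a',t)\ge h(a,t)+\langle a'-a,x\rangle,\qquad h(a,t')\ge h(a',t')+\langle a-a',x'\rangle.$$

Adding these inequalities and using the definition of $C_{J,N}$, we get

$$\langle a'-a,x'-x\rangle\ge[h(a,t)-h(a,t')]+[h(a',t')-h(a',t)]\ge-2N|t'-t|.$$

Together with (2), this gives

$$0=\langle a'-a+\theta(\lambda'-\lambda),x'-x\rangle\ge N|t'-t|>0,$$

which proves the claim. But $\mathbb R^n$ cannot contain uncountably many disjoint compact sets of positive measure. Hence $|E|=0$. □

### 3.2 Existence of Solutions to Problem $(S_{a,t})$

We can now prove the main result.

**Theorem 1** *Assume (2.1), (2.2), (3.1) and (3.2). For almost every $(a,t)\in\mathbb R^n\times I$, the following statements hold, with $\bar x=\bar x(a,t)$.*

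*i) Problems $(S_{a,t})$ and $(O_{a,t})$ have the same infimal value, and every minimizing sequence of $(S_{a,t})$ converges to $\bar x$.*

*ii) If $(\bar x,t)$ is regular, then $\mathcal K(\bar x,\cdot)$ is constant on $\mathcal M_t(\bar x)$, and $\bar x$ is the unique solution of $(S_{a,t})$.*

*In particular, under (2.1), (2.3), (3.1) and (3.2), problem $(S_{a,t})$ has a unique solution for almost every $(a,t)$.*

*Proof* For almost every $(a,t)$, the gradient $\nabla_ah(a,t)$ exists and $h(a,\cdot)$ is continuous at $t$. By Propositions 2 and 5, we may also assume that $(\bar x,t)$ is not both regular and ambiguous.

i) For $s<t$, we have $k_+(x,t)\le k_-(x,s)$. So (5) yields

$$-h(a,t)\le\inf(S_{a,t})\le-h(a,s).$$

Letting $s\uparrow t$ gives equality of the values. By (5), a minimizing sequence of $(S_{a,t})$ is then minimizing for $(O_{a,t})$. The latter problem has a lower semicontinuous objective on a compact set, with unique minimizer $\bar x$. Hence the sequence converges to $\bar x$.

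ii) If $(\bar x,t)$ is regular, it is not ambiguous. So equality holds throughout (5) at $\bar x$, and $u_t(\bar x)-\langle a,\bar x\rangle=-h(a,t)$. Thus $\bar x$ is a solution, and it is unique by i).

Under (2.3), assumption (2.2) holds and every point is regular. □

*Remark 3*

1) The null set and the point $\bar x$ depend on $F$ only through $\Phi$ and $\mathcal K$. In Example 1, the same decision is therefore optimal for all cooperation indices whenever ii) applies.

2) In Example 2, let $A$ be a compact subset of the relative interior of the simplex. For almost every $(a,t)$, the problem with transport cost $c+tk$ and leader's cost $F_0(x)-\langle a,x\rangle+\int k\,d\pi$ is solvable for all $\alpha$.

3) Suppose that $F$ is sequentially upper semicontinuous in $z$. Then the marginal functions of the regularized problems of [2] decrease pointwise to $u_t$ as $\epsilon\downarrow0$. Their solutions thus form minimizing sequences. By i), they converge to $\bar x$ for almost every $(a,t)$.

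When the leader's cost is affine in the follower's variables, only linear perturbations are involved.

**Corollary 1** *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^n\times\mathbb R^m$ with bounded domain. Suppose that $A$ lies in the relative interior of the projection of this domain on $\mathbb R^n$. Let $\mathcal M_c(x)$ be the set of minimizers of $f(x,\cdot)+\langle c,\cdot\rangle$. Let $F_0$ be continuous on $A$, and let $b_1,b_2\in\mathbb R^m$. Then for almost every $(a,c)\in\mathbb R^n\times\mathbb R^m$, the problem*

$$\min_{x\in A}\ \inf_{y\in\mathcal M_c(x)}\ \sup_{z\in\mathcal M_c(x)}\{F_0(x)-\langle a,x\rangle+\langle b_1,y\rangle+\langle b_2,z\rangle\}$$

*has a solution.*

*Proof* Put $b=b_1+b_2$ and $\mathcal K(x,z)=\langle b,z\rangle$. If $b=0$, then (5) shows that the marginal function is $F_0-\langle a,\cdot\rangle$, and the result is clear.

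Let $b\ne0$. As in Proposition 1, the extreme values $k_-(x,c)$ and $k_+(x,c)$ of $\mathcal K$ on $\mathcal M_c(x)$ are semicontinuous in $(x,c)$. So the value of the strong problem is a Borel function of $(a,c)$. By Remark 1, its solution $\bar x(a,c)$ is unique and Borel on a Borel set of full measure. The part of this set where $k_-(\bar x,c)<k_+(\bar x,c)$ is Borel. By Theorem 1, it meets each set $\mathbb R^n\times(c_0+\mathbb Rb)$ in a null subset. It is therefore null, by Fubini's theorem. At all other points where $\bar x$ is defined, (5) shows that $\bar x$ is a solution. □

Taking for $f$ the indicator function of a compact convex set gives the extension of the linear theorem announced in the introduction.

For a smooth nonconvex follower, the sufficient condition of Theorem 1 becomes necessary as well.

**Theorem 2** *Let $B\subset\mathbb R^m$ be compact, and let $f$ and $\hat F$ satisfy (2.4), with $\hat F$ in the role of $\mathcal K$. Consider Example 1 with the leader's and follower's costs*

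$$\hat F_{a,b}(x,z)=\hat F(x,z)-\langle a,x\rangle+\langle b,z\rangle,\qquad f(x,z)+t\hat F(x,z)+\langle c,z\rangle.$$

*For almost every $\pi=(a,b,c,t)$, the function $\hat F_{a,b}$ has a unique minimizer $(\bar x,\bar z)$ on the graph of the follower's solution multifunction $\mathcal M$ over $A$. Moreover, for every $\alpha\in[0,1)$, the following statements are equivalent:*

*i) the problem with cooperation index $\alpha$ has a solution;*

*ii) $\mathcal M(\bar x)=\{\bar z\}$;*

*iii) the follower's optimal value is a differentiable function of $x$ at $\bar x$.*

*Proof* The strong value $V(\pi)$ is lower semicontinuous in $\pi$ and concave in $(a,b)$. By Remark 1, the minimizer $(\bar x,\bar z)$ is unique and Borel on a Borel set $\Pi$ of full measure. The weak value $W(\pi)$ is upper semicontinuous.

Let $E$ be the set of $\pi\in\Pi$ such that either $W(\pi)\ne V(\pi)$, or iii) holds while $\hat F_{a,b}(\bar x,\cdot)$ is not constant on $\mathcal M(\bar x)$. This set is Borel. Fix $b$ and $c_0$. Apply Theorem 1 to the follower's cost $f+\langle c_0,z\rangle$, with $F(x,y,z)=\mathcal K(x,z)=\hat F(x,z)+\langle b,z\rangle$. It shows that $(a,b,c_0+tb,t)\notin E$ for almost every $(a,t)$. The substitution $c=c_0+tb$ preserves measure, so $E$ is null.

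Let $\pi\in\Pi\setminus E$. The infimal value equals $V(\pi)$ for every $\alpha$. If $x$ is a solution for some $\alpha<1$, then $\max_{\mathcal M(x)}\hat F_{a,b}(x,\cdot)=V(\pi)$. Uniqueness of $(\bar x,\bar z)$ then gives ii). Conversely, ii) implies that $\bar x$ is a solution.

Statement ii) implies iii) by Danskin's theorem. If iii) holds, then $\hat F_{a,b}(\bar x,\cdot)$ is constant on $\mathcal M(\bar x)$, and uniqueness again gives ii). □

Next we identify cases in which the leader's cost need not be perturbed.

**Theorem 3**

*i) Let $n\le2$, and assume (2.1), (2.3), (3.1) and (3.2). For almost every $t\in I$, the function $u_t$ is continuous, and $(S_{a,t})$ has a solution for every $a$.*

*ii) Let the follower's problem be (3), under the assumptions of Proposition 4. For almost every $c$, problem $(S)$ has a solution for every continuous $F$.*

*Proof* i) By Propositions 2 and 3, for almost every $t$ we have $k_-(\cdot,t)=k_+(\cdot,t)$ on $A$. This function is continuous by Proposition 1, and so is $u_t$ by (5).

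ii) By Proposition 4, the follower's reaction is single valued and continuous. So the leader minimizes a continuous function on $A$. □

### 3.3 The Role of the Assumptions

Example 3 shows that the follower must be perturbed. The next example shows that assumption (2.3) cannot be dropped from the last assertion of Theorem 1.

*Example 4* Let $A=B=[0,1]$, $I=(0,1)$, $f(x,z)=-xz$, $\mathcal K(x,z)=z$ and $\hat F(x,z)=z-x/2$. Then $v(x,t)=\min(0,t-x)$ has a concave kink at $x=t$. For $\alpha<1$, $|a|<\frac12$ and every $t\in I$, the infimal value $-(\frac12+a)t$ is approached as $x\uparrow t$ and is not attained.

We end by showing that Theorem 3 is sharp, and that the monotonicity in (3.1) is needed.

**Proposition 6** *Let $n\ge3$, $A=[0,1]^n$, $B=[0,1]$, $I=(0,1)$ and $\mathcal K(x,z)=z$. There is a convex function $f$ of class $C^{n-1}$ on $\mathbb R^n\times(-1,2)$ such that the following hold in Example 1, for every $\alpha<1$.*

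*i) For some $\hat F$ of class $C^{n-1}$ satisfying (3.1), problem $(S_{0,t})$ has no solution for any $t\in I$. In particular, $\mathcal M_t(\cdot)$ is never lower semicontinuous.*

*ii) For some Lipschitz $\hat F$, convex in $z$, and some $\gamma>0$, problem $(S_{a,t})$ has no solution whenever $|a|<\gamma$ and $t\in I$ is irrational.*

*Proof* *Construction.* Put $N=2^n$, and choose $r<\frac12$ with $Nr^{n-1}>1$. Divide $A$ into $N$ cubes of side $\frac12$, numbered $d=0,\dots,N-1$. Let $T_d$ be the homothety of ratio $r$ which maps $A$ onto a cube $Q_d$ concentric with the $d$-th cube.

Choose a smooth function $\theta_d:\mathbb R^n\to[0,1]$, equal to $1$ near $Q_d$ and supported in the interior of the $d$-th cube. We require that $\nabla\theta_d\ne0$ where $0<\theta_d<1$; a product of one dimensional bump functions will do. Set

$$\chi=\sum_d\frac dN\,\theta_d,\qquad\sigma=\kappa|\nabla\chi|^2,$$

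with $\kappa>0$ so small that $\sigma\le1/N$.

For a word $w=d_1\dots d_l$ of length $|w|=l\ge0$, write $T_w=T_{d_1}\circ\dots\circ T_{d_l}$, $Q_w=T_w(A)$ and $s_w=\sum_{i\le l}d_iN^{-i}$. Define

$$\psi=\sum_wN^{-|w|}\,\chi\circ T_w^{-1},\qquad\omega=\sum_wN^{-|w|}\,\sigma\circ T_w^{-1}.$$

The terms of a given length $l$ have disjoint supports, and their derivatives of order $j$ are $O((Nr^j)^{-l})$. So $\psi$ and $\omega$ are of class $C^{n-1}$, with compact support.

The cube $A$ is the disjoint union of the Cantor set $P=\bigcap_l\bigcup_{|w|=l}Q_w$ and the sets $U_w=Q_w\setminus\bigcup_dQ_{wd}$. At the point of $P$ with address $d_1d_2\dots$, we have

$$\psi=\sum_i d_iN^{-i},\qquad\nabla\psi=0,\qquad\omega=0.$$

Thus $\psi(P)=[0,1]$. On $U_w$, with $l=|w|$, we have $\psi=s_w+N^{-l}\chi\circ T_w^{-1}$ and $\omega=N^{-l}\sigma\circ T_w^{-1}$. Consequently, on $U_w$,

$$s_w\le\psi\le\psi+\omega\le s_w+N^{-l},\qquad\kappa|\nabla\psi|^2=(Nr^2)^{-l}\omega\le\omega,\tag{6}$$

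and $\psi$ is rational wherever $\omega=0$. Since $\omega\ge0$ has bounded second derivatives, we also have $|\nabla\omega|^2\le C\omega$.

Now put

$$f(x,z)=\Lambda|x|^2-z\psi(x)+\tfrac12(1-z)^2\omega(x).$$

On $\mathbb R^n\times(-1,2)$, we have $f_{zz}=\omega$ and $|\nabla_xf_z|^2\le C_1\omega$. For large $\Lambda$, also $\nabla^2_{xx}f\ge C_1\,\mathrm{Id}$. Hence $f$ is convex.

The derivative of $f_t$ in $z$ is $t-\psi-(1-z)\omega$. So $\mathcal M_t(x)=\{1\}$ if $\psi>t$, and $\mathcal M_t(x)=\{0\}$ if $\psi+\omega<t$. If $\psi=t$, then $1\in\mathcal M_t(x)$. If in addition $\omega=0$, then $\mathcal M_t(x)=[0,1]$.

i) Take $\hat F(x,z)=z-\psi(x)$. There are three cases:

- if $\psi(x)<t$, then $u_t(x)\ge-\psi(x)>-t$;
- if $\psi(x)=t$, then $u_t(x)\ge1-\alpha-t>-t$;
- if $\psi(x)>t$, then $u_t(x)=1-\psi(x)\ge0>-t$.

At points of $P$ with $\psi(x)\uparrow t$, we have $u_t(x)=-\psi(x)\to-t$. So the infimum is not attained. If $\mathcal M_t(\cdot)$ were lower semicontinuous, then $u_t$ would be continuous and a solution would exist.

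ii) Take $\hat F(x,z)=(2z-1)^2+\operatorname{dist}(x,P)$ and $\gamma=r\operatorname{dist}(P,\partial A)/\sqrt n$. For irrational $t$, let $x_t$ be the unique point of $P$ with $\psi(x_t)=t$. Then $u_t(x_t)=1-\alpha>0$. We claim that

$$u_t(x)\ge\gamma|x-x_t|\qquad\forall x\in A.\tag{7}$$

If $t\notin[\psi(x),\psi(x)+\omega(x)]$, then $u_t(x)\ge1$ and (7) is clear. Otherwise, either $x=x_t$ or $x\in U_w$ for some word $w$ of length $l$. In the second case, (6) forces $x_t\in Q_w$, so $|x-x_t|\le\sqrt n\,r^l$. Also $x$ lies in no cube of level $l+1$, so $\operatorname{dist}(x,P)\ge r^{l+1}\operatorname{dist}(P,\partial A)$. This proves (7). For $|a|<\gamma$, it follows that

$$u_t(x)-\langle a,x\rangle>-\langle a,x_t\rangle\qquad\forall x\in A.$$

It remains to approach this bound. Infinitely many initial words $w$ of the expansion of $t$ are followed by a digit smaller than $N-1$. For such a word, follow a segment in $U_w$ from $\partial Q_w$ to a point close to $Q_{w(N-1)}$. Along it, $\psi+\omega/2$ passes from $s_w<t$ to $s_w+(N-1)N^{-|w|-1}>t$. So $\psi+\omega/2=t$ at some point $x\in U_w$. Since $t$ is irrational, $\omega(x)>0$, and therefore $\mathcal M_t(x)=\{\frac12\}$. These points tend to $x_t$, and $u_t(x)=\operatorname{dist}(x,P)\to0$. The infimum is thus $-\langle a,x_t\rangle$, and it is not attained. □

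## 4 Conclusion

Under assumptions (2.1), (3.1) and (3.2), convexity of the follower's optimal value around $A$ is enough for a strong-weak problem to be solvable outside a null set of $n+1$ parameters. No common solution of the two levels is required, and the follower's solution multifunction need not be lower semicontinuous. For partial cooperation with a smooth nonconvex follower, the only obstruction for almost all parameters is a kink of this optimal value at the optimistic solution. The counterexamples show that neither perturbation can be removed in general, and that the conditions $n\le2$ and $C^n$ in Theorem 3 are sharp among integer dimensions and orders of smoothness.

The results do not decide solvability at one prescribed parameter. The volume argument also requires finitely many leader variables. It remains open which additional hypotheses would give a comparable theorem for an infinite dimensional leader.
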